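\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ED}{\mathcal{ED}}
\newcommand{\MED}{\mathcal{MED}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{On the Approximation of Graph Cuts with Small External Degrees, with Application to the Best $q$-Cut Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study cuts of a weighted $n$-vertex graph that minimize the $\ell_p$ norm of the external degrees of the vertices. For fixed $p$ and any fixed $\varepsilon>0$, we give a randomized polynomial-time $O(n^\varepsilon)$-approximation for the corresponding $s$--$t$ cut, multicut and correlation clustering problems. The best earlier factors known to us are $O(\sqrt n)$ for $p=\infty$ and about $n^{1/4}$ for $p=2$. For $p=\infty$ we reach $O(\log^4 n)$ in quasi-polynomial time, and we show that some power of $\log n$ is necessary unless NP has randomized quasi-polynomial algorithms.

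We apply the method to the total coupling of a $q$-cut, which bounds the perturbation of a Laplacian null-space. When $q$ is part of the input, its minimum is NP-hard to approximate within $n^{1/3-\varepsilon}$. On the other hand, in randomized polynomial time one can come within $O(\gamma^{-4}n^\varepsilon)$ of the best $q$-cut whose clusters all have at least $\gamma n$ vertices.
\end{abstract}

\tableofcontents

\section{Introduction}

The bounds of Bhattacharya~\cite[Section 4]{Bha} on the perturbation of the null-space of a graph Laplacian measure a cut in two ways: by its \emph{coupling}, a normalized sum of squared external degrees, and by its \emph{maximum external degree}. That paper defines the best $q$-cut as the one of least total coupling, but does not discuss how to find it.

Algorithms that minimize norms of such vertex-wise costs fall mainly into two groups:
(1) constant-factor approximations for correlation clustering on unweighted complete graphs, beginning with Puleo and Milenkovic~\cite{PM}; and
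(2) polynomial-factor approximations on arbitrary weighted graphs. In the second group, Charikar, Gupta and Schwartz~\cite{CGS} obtained $O(\sqrt n)$ for the maximum norm. Kalhan, Makarychev and Zhou~\cite{KMZ} obtained $O(n^{\frac12-\frac1{2p}}\log^{\frac12+\frac1{2p}}n)$ for the $\ell_p$ norm, and showed that this power of $n$ cannot be improved using their metric relaxation. We know of no better factors, even for separating two given vertices. For the maximum norm, the strongest hardness result known to us excludes factors below $2$; it follows from the NP-completeness of finding a matching cut~\cite{Chv}.

In this paper we show that these powers of $n$ can be made arbitrarily small. The difficulty in rounding a metric is that a vertex lying very near a wall between two cells may lose most of its edges. We strengthen the relaxation by a four-point inequality, which gives every wall a metric of its own. The wall is then redrawn along the cells of a partition for that metric, and so on recursively. The walls that pass near a given vertex form a subcritical branching process, so the losses at successive levels do not multiply when $p=\infty$.

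Several ingredients come from earlier work. Multiplying constraints by variables is due to Sherali and Adams~\cite{SA}. Rounding by repeated conditioning gives a similar trade-off between time and accuracy for directed Steiner trees~\cite{Rot}. The cells are the randomly shifted Voronoi cells of Miller, Peng and Xu~\cite{MPX}.

\begin{definition}[Notations]\label{def:not}
Throughout, $V$ is a set of $n\ge3$ vertices with rational weights $w_{uv}=w_{vu}\ge0$ and $w_{vv}=0$. The exponent $p$ is a fixed rational number $\ge 1$, or $p=\infty$ with $1/p=0$. Logarithms are to base $2$, and $h=4+\lceil\log n\rceil$.

For a partition $\PP$ of $V$ into clusters, let $\rho_\PP(u,v)$ be $1$ if $u$ and $v$ lie in different clusters and $0$ otherwise. The \emph{external degree} of $v$, and its maximum, are
\[
\ED_\PP(v)=\sum_u w_{uv}\,\rho_\PP(u,v),\qquad \MED(\PP)=\|\ED_\PP\|_\infty .
\]
In the \emph{$\ell_p$ clustering problem} we are also given repulsive weights $w^-_{uv}=w^-_{vu}\ge0$ and a set $T$ of pairs of distinct vertices. Among the partitions that separate every pair in $T$, we minimize $\|\dis_\PP\|_p$, where
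\[
\dis_\PP(v)=\ED_\PP(v)+\sum_{u\ne v} w^-_{uv}\,\bigl(1-\rho_\PP(u,v)\bigr).
\]
The minimum is denoted $\OPT$. The case $T=\emptyset$ is correlation clustering and the case $w^-=0$ is multicut. The latter includes $s$--$t$ cut and multiway cut, because merging clusters never increases an external degree.

Our randomized algorithms always return a feasible partition, and meet the stated factor with probability at least $1/2$. Running times omit a factor polynomial in the length of the input. Implied constants may depend on $p$ and $\varepsilon$.
\end{definition}

\noindent The paper is organized in the following way.
\begin{enumerate}
\item Section~\ref{sec:pre} describes the relaxation and proves a lemma on random shifts.

\item Sections~\ref{sec:rec} and~\ref{sec:upper} contain the rounding theorem, \textbf{Proposition~\ref{prop:round}}. It leads to \textbf{Proposition~\ref{prop:main}}, which gives the following guarantees for $\ell_p$ clustering.
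\[
\begin{array}{l|l|l}
\text{norm}&\text{factor}&\text{time}\\ \hline
\text{any }p& O(n^\varepsilon)& n^{O(1/\varepsilon)}\\
\text{any }p& 2^{O(\sqrt{\log n\log\log n})}& n^{O(\sqrt{\log n})}\\
p=\infty& O(\log^4n)& n^{O(\log n/\log\log n)}
\end{array}
\]

\item In Section~\ref{sec:lower}, \textbf{Proposition~\ref{prop:hard}} shows that for $p=\infty$ every constant factor is NP-hard, already for $s$--$t$ cut. It also shows that a polylogarithmic factor is the best possible in quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms.

\item Section~\ref{sec:app} treats the best $q$-cut. \textbf{Proposition~\ref{prop:qcut}} comes within $O(\gamma^{-4}n^\varepsilon)$ of the best $q$-cut with clusters of size at least $\gamma n$, and returns clusters of size at least $\gamma n/2$. \textbf{Proposition~\ref{prop:qhard}} proves hardness within $n^{1/3-\varepsilon}$ when $q$ is part of the input, and shows that a power of $1/\gamma$ is needed unless $\mathrm{NP}=\mathrm{RP}$. We leave open the approximability of the total coupling for fixed $q$ with no condition on cluster sizes.
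\end{enumerate}

\section{Preliminaries}\label{sec:pre}

\subsection{Towers of Pseudometrics}

A \emph{word} is a finite sequence $\sigma$ of ordered pairs of vertices. Its length is $|\sigma|$, and $\sigma(u,v)$ is the word obtained by appending the pair $(u,v)$.

\begin{definition}[Tower]\label{def:tower}
Let $r\ge1$ and $b\in\mathbb R_{\ge0}^V$. A \emph{tower of height $r$ with budgets $b$} is a family of numbers $y_\sigma\ge0$, indexed by the words with $|\sigma|\le r+1$, such that $y_\emptyset=1$ and the functions $d_\sigma(u,v)=y_{\sigma(u,v)}$ have the following properties.
\begin{itemize}
\item[(T1)] For $|\sigma|\le r$, $d_\sigma$ is a pseudometric on $V$ with values at most $y_\sigma$.
\item[(T2)] For $|\sigma|<r$ and all $u,v,z,z'\in V$,
\[
\bigl|d_\sigma(u,z)-d_\sigma(u,z')-d_\sigma(v,z)+d_\sigma(v,z')\bigr|~\le~2\,d_{\sigma(z,z')}(u,v).
\]
\item[(T3)] For $|\sigma|\le r$ and all $v\in V$, \ $\sum_u w_{uv}\,d_\sigma(u,v)\le b_v\,y_\sigma^{1-1/p}$.
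\end{itemize}
We write $d=d_\emptyset$. By (T1), every $y_\sigma$ is at most $1$.
\end{definition}

One may think of $y_\sigma$ as the probability that a random partition separates all the pairs in $\sigma$, although a tower need not come from a random partition.

\begin{lemma}\label{lem:int}
For any partition $\PP$, the numbers $y_\sigma=\prod_{(u,v)\in\sigma}\rho_\PP(u,v)$ form a tower with budgets $\ED_\PP$.
\end{lemma}

\begin{proof}
Here $y_\sigma\in\{0,1\}$ and $d_\sigma=y_\sigma\rho$, where $\rho=\rho_\PP$. This gives (T1) and (T3). Property (T2) reduces to
\[
|\rho(u,z)-\rho(u,z')-\rho(v,z)+\rho(v,z')|~\le~2\,\rho(z,z')\,\rho(u,v).
\]
The left side vanishes if $u,v$ share a cluster or if $z,z'$ share a cluster. Otherwise it is at most $2$.
\end{proof}

To compute towers we replace (T3) by linear inequalities. For $B\ge0$, let $\mathrm{LP}_r(B)$ be the following system in nonnegative variables $y_\sigma$ and $\beta_v$. It contains $y_\emptyset=1$, (T1), (T2), the equations $d(u,v)=1$ for the pairs in $T$, and $\sum_v\beta_v\le1$. In addition, for each vertex $v$ and each of the pairs
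\begin{equation}\label{eq:pairs}
(X,Y)=\Bigl(\sum_u w_{uv}d_\sigma(u,v),~y_\sigma\Bigr)\quad(|\sigma|\le r),
\qquad
(X,Y)=\Bigl(\sum_{u\ne v} w^-_{uv}\bigl(1-d(u,v)\bigr),~1\Bigr),
\end{equation}
it contains $X\le BY$ and, if $p<\infty$, the inequalities
\begin{equation}\label{eq:lin}
X~\le~B\bigl(2^{-i}\,Y+2^{\lceil i(p-1)\rceil}\beta_v\bigr),\qquad i=0,1,\dots,\lceil\log n\rceil .
\end{equation}
The system has $n^{O(r)}$ variables and constraints.

\begin{lemma}\label{lem:lp}~
\begin{enumerate}
\item If $\PP$ separates the pairs in $T$ and $\|\dis_\PP\|_p\le B$, then the tower of Lemma~\ref{lem:int} satisfies $\mathrm{LP}_r(B)$ for some $\beta$.
\item Every solution of $\mathrm{LP}_r(B)$ is a tower with budgets $b$ such that $\|b\|_p\le8B$ and $\sum_{u\ne v}w^-_{uv}(1-d(u,v))\le b_v$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}~
\begin{enumerate}
\item Each pair in \eqref{eq:pairs} has $Y\in\{0,1\}$ and $X\le Y\dis_\PP(v)\le BY$. This settles the cases $p=\infty$ and $B=0$, with $\beta=0$. Otherwise put $t=\dis_\PP(v)/B$ and $\beta_v=t^p$. For each $i$, either $t\le2^{-i}$ or $t\le2^{i(p-1)}t^p$, which gives \eqref{eq:lin}.

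\item We must show $X\le b_vY^{1-1/p}$ for the pairs in \eqref{eq:pairs}. For $p=\infty$ take $b_v=B$. For $p<\infty$ put $a_v=\beta_v^{1/p}+1/n$ and $b_v=4Ba_v$, so that $\|b\|_p\le8B$.

If $Y=0$ then $X=0$. Otherwise let $\lambda=a_vY^{-1/p}\ge1/n$; the claim is then $X\le4B\lambda Y$. If $\lambda\ge1$, it follows from $X\le BY$. If $\lambda<1$, choose $i$ with $\lambda\le2^{-i}<2\lambda$. Since $\beta_v\le\lambda^pY$, inequality \eqref{eq:lin} gives $X\le B(2\lambda Y+2\lambda^{1-p}\beta_v)\le4B\lambda Y$. \qedhere
\end{enumerate}
\end{proof}

\subsection{A Result Involving Random Shifts}

A \emph{shift} is a random integer $G\in\{0,1,\dots,h-4\}$ with $\Pr[G=i]$ proportional to $2^{-i}$. The next lemma is a discrete form of an estimate of Miller, Peng, Vladu and Xu~\cite{MPVX}.

\begin{lemma}\label{lem:shift}
Let $(a_z)_{z\in V}$ be real numbers, let $(G_z)_{z\in V}$ be independent shifts, and let
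\[
R=\bigl\{z ~:~ G_z-a_z>\max_{z'}(G_{z'}-a_{z'})-3\bigr\}.
\]
Then $\EE|R|^2\le240$ and $\EE\,e^{|R|/20}\le4$.
\end{lemma}

\begin{proof}
First let the $G_z$ be untruncated, with $\Pr[G_z\ge i]=2^{-i}$ for all $i\ge0$. Rank the vertices by decreasing score $G_z-a_z$, breaking ties by a fixed order. For $1\le k<n$, condition on the set $A$ of the first $k$ vertices and on all $G_z$ with $z\notin A$. Let $s$ be the score of the $(k+1)$-th vertex.

For $z\in A$, the conditioning says exactly that $G_z\ge i_z$, for certain integers $i_z\ge0$ with $i_z-a_z\ge s$. By memorylessness, the variables $G_z-i_z$ are independent and have the original distribution. If $|R|>k$, then every score is less than $s+3$, so $G_z-i_z\le2$ for all $z\in A$. Hence $\Pr[|R|>k]\le(7/8)^k$. Comparison with a geometric variable gives
\[
\EE|R|^2\le120,\qquad \EE\,e^{|R|/20}\le\frac{e^{1/20}}{8-7e^{1/20}}<2 .
\]

Shifts are obtained by conditioning on $\max_zG_z\le h-4$. This event has probability at least $1-n2^{3-h}\ge1/2$, so both expectations at most double.
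\end{proof}

\section{Results on Approximation Bounds}

\subsection{Elementary Results on a Recursive Partition}\label{sec:rec}

Fix a tower of height $r$ with budgets $b$, an ordering of $V$, and an integer
\begin{equation}\label{eq:K}
K~\ge~12800\,\max(h,\,n^{1/r}).
\end{equation}
Define
\[
\eta=\frac1{50h^2K},\qquad \Delta=h\eta,\qquad \theta=2\Delta=\frac1{25hK},\qquad \xi=4h\Delta=\frac2{25K},
\]
and rescale the pseudometrics by setting $m_\sigma=\theta^{-|\sigma|}d_\sigma$.

\begin{definition}[Center Maps]\label{def:center}
We define random maps $c_\sigma:V\to V$ by downward induction on $|\sigma|$. If $|\sigma|=r$, then $c_\sigma$ is the identity.

If $|\sigma|<r$, draw a shift $G_z$ for every $z\in V$. For every ordered pair $z\ne z'$, draw a threshold $\tau_{zz'}$ uniformly from the $K$ numbers $\frac{K+1}{3K},\frac{K+2}{3K},\dots,\frac{2K}{3K}$. All draws, for all words, are independent. Put
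\begin{align*}
f_z(v)&=\eta G_z-m_\sigma(v,z), & F(v)&=\max_z f_z(v),\\
g_{zz'}(v)&=1+\frac{f_z(v)-f_{z'}(v)}{\eta}, & H_{zz'}&=\bigl\{v ~:~ g_{zz'}\bigl(c_{\sigma(z,z')}(v)\bigr)>\tau_{zz'}\bigr\}.
\end{align*}
Then $c_\sigma(v)$ is the first vertex $z$ such that $v\in H_{zz'}$ for all $z'\ne z$.
\end{definition}

We suppress the dependence of $f,F,g,\tau,H$ on $\sigma$. The set $H_{zz'}$ takes the place of the half-space $\{f_z\ge f_{z'}\}$ in the Voronoi diagram. It is a union of clusters of the next level.

\begin{lemma}\label{lem:well}
For every outcome, the maps $c_\sigma$ are well defined and $m_\sigma(v,c_\sigma(v))\le\Delta$ for all $v$. Moreover, for $|\sigma|<r$,
\begin{gather}
|g_{zz'}(u)-g_{zz'}(v)|~\le~4h\;m_{\sigma(z,z')}(u,v),\label{eq:lip}\\
\{f_z\ge f_{z'}\}~\subseteq~H_{zz'}~\subseteq~\{f_z>f_{z'}-\eta\}.\label{eq:sand}
\end{gather}
\end{lemma}

\begin{proof}
The case $|\sigma|=r$ is clear. Let $|\sigma|=j<r$, assume the lemma for longer words, and write $\sigma'=\sigma(z,z')$. The shifts cancel in $g_{zz'}(u)-g_{zz'}(v)$, so (T2) gives
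\[
|g_{zz'}(u)-g_{zz'}(v)|~\le~\frac{2\,d_{\sigma'}(u,v)}{\eta\,\theta^{j}}~=~\frac{2\theta}{\eta}\,m_{\sigma'}(u,v)~=~4h\,m_{\sigma'}(u,v).
\]
By the induction hypothesis, $|g_{zz'}(c_{\sigma'}(v))-g_{zz'}(v)|\le\xi<1/3$. Since $1/3\le\tau_{zz'}\le2/3$, we get $\{g_{zz'}\ge1\}\subseteq H_{zz'}\subseteq\{g_{zz'}>0\}$, which is \eqref{eq:sand}.

If $z$ maximizes $f_z(v)$, then \eqref{eq:sand} puts $v$ in every $H_{zz'}$. Thus $c_\sigma(v)$ exists. Conversely, if $z=c_\sigma(v)$, then \eqref{eq:sand} gives
\begin{equation}\label{eq:near}
f_z(v)>F(v)-\eta .
\end{equation}
Since $F(v)\ge f_v(v)\ge0$, it follows that $m_\sigma(v,z)<\eta(G_z+1)\le\Delta$.
\end{proof}

For the rest of this subsection, fix a vertex $v$. The weight that $c_\sigma$ cuts at $v$ is
\[
W_\sigma=\sum_{u\,:\;c_\sigma(u)\ne c_\sigma(v)}w_{uv}.
\]
Call a word $\sigma$ \emph{light} if $y_\sigma\le\theta^{|\sigma|}$. The empty word is light. For a light word with $|\sigma|\le r$, property (T3) gives
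\begin{equation}\label{eq:load}
\sum_u w_{uv}\,m_\sigma(u,v)~\le~b_v\,\theta^{-|\sigma|/p}.
\end{equation}
For $|\sigma|<r$, let $R_\sigma=\{z: f_z(v)>F(v)-3\eta\}$. Call an ordered pair of distinct vertices $z,z'\in R_\sigma$ \emph{critical} if $|g_{zz'}(v)-\tau_{zz'}|\le2\xi$.

\begin{lemma}\label{lem:rec}
Let $\sigma$ be light, with $|\sigma|=j<r$. Then $\sigma(z,z')$ is light for all $z,z'\in R_\sigma$, and
\begin{equation}\label{eq:rec}
W_\sigma~\le~b_v\,\theta^{-(j+1)/p}\Bigl(\frac1\eta+\frac{|R_\sigma|^2}{\Delta}\Bigr)~+\sum_{(z,z')\ \mathrm{critical}}W_{\sigma(z,z')} .
\end{equation}
\end{lemma}

\begin{proof}
If $z\in R_\sigma$, then $m_\sigma(v,z)<\eta(G_z+3)\le\Delta$. So for $z,z'\in R_\sigma$ we have $y_{\sigma(z,z')}=\theta^jm_\sigma(z,z')\le\theta^{j+1}$, which is the first claim.

By \eqref{eq:load}, the edges $uv$ with $m_\sigma(u,v)>\eta$ have total weight at most $b_v\theta^{-j/p}/\eta$. This accounts for the term $1/\eta$ in \eqref{eq:rec}.

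Now suppose $m_\sigma(u,v)\le\eta$ and $c_\sigma(u)\ne c_\sigma(v)$. We claim that some $H_{zz'}$ with $z,z'\in R_\sigma$ contains exactly one of $u,v$. Let $z$ be the earlier of the two centers. Write $\{u,v\}=\{x,x'\}$ with $c_\sigma(x)=z$. Since $x'$ did not choose $z$, there is a $z'$ with $x'\notin H_{zz'}$, whereas $x\in H_{zz'}$. By \eqref{eq:near} and \eqref{eq:sand},
\[
f_z(x)>F(x)-\eta,\qquad f_{z'}(x')>f_z(x').
\]
Each of $f_z$, $f_{z'}$ and $F$ changes by at most $\eta$ between $u$ and $v$. Therefore:
\begin{itemize}
\item if $x=v$, then $f_z(v)>F(v)-\eta$ and $f_{z'}(v)>f_z(v)-2\eta>F(v)-3\eta$;
\item if $x=u$, then $f_{z'}(v)>f_z(v)\ge f_z(u)-\eta>F(u)-2\eta\ge F(v)-3\eta$.
\end{itemize}
In both cases $z,z'\in R_\sigma$, as claimed.

It remains to bound the weight cut at $v$ by one such $H_{zz'}$. Write $\sigma'=\sigma(z,z')$. Membership of a vertex $u$ in $H_{zz'}$ depends only on $c_{\sigma'}(u)$, so this weight is at most $W_{\sigma'}$. We use this bound for the critical pairs.

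Suppose the pair is not critical. Every $u$ with $m_{\sigma'}(u,v)\le\Delta$, including $v$ itself, satisfies
\begin{align*}
|g_{zz'}(c_{\sigma'}(u))-g_{zz'}(v)|
&~\le~4h\,\bigl(m_{\sigma'}(c_{\sigma'}(u),u)+m_{\sigma'}(u,v)\bigr) &&\text{\small(by \eqref{eq:lip})}\\
&~\le~2\xi &&\text{\small(by Lemma~\ref{lem:well})}\\
&~<~|g_{zz'}(v)-\tau_{zz'}| &&\text{\small(the pair is not critical).}
\end{align*}
So all these $u$ are on the same side of $H_{zz'}$ as $v$. By \eqref{eq:load} for the light word $\sigma'$, the remaining edges at $v$ have total weight at most $b_v\theta^{-(j+1)/p}/\Delta$. Summing over the pairs proves \eqref{eq:rec}.
\end{proof}

Let $\mathcal T_v$ be the random tree with root $\emptyset$ in which the children of a word $\sigma$, $|\sigma|<r$, are the words $\sigma(z,z')$ with $(z,z')$ critical. All its nodes are light. Let $J_v$ be its height, and let
\[
S_v=\sum_{\sigma\in\mathcal T_v,\ |\sigma|<r}|R_\sigma| .
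\]

\begin{lemma}\label{lem:tree}~
\begin{enumerate}
\item $\Pr[J_v\ge j]\le(240/K)^j$ for $0\le j\le r$. In particular, $\Pr[J_v=r]\le\frac1{8n}$.
\item $\Pr[S_v>80h]\le\frac1{8n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:shift} applies to $R_\sigma$, with $a_z=m_\sigma(v,z)/\eta$. The possible thresholds are spaced $\frac1{3K}>4\xi$ apart. Hence, given the shifts drawn at $\sigma$, the pairs in $R_\sigma$ are critical independently, each with probability at most $1/K$. The event $\sigma\in\mathcal T_v$ depends only on draws made at proper prefixes of $\sigma$. The subtree grown from $\sigma$ depends only on draws made at $\sigma$ and at its extensions.

\begin{enumerate}
\item Each node has at most $\EE|R_\sigma|^2/K\le240/K$ children in expectation. So the expected number of nodes of length $j$ is at most $(240/K)^j$. For $j=r$ this is at most $\frac1{8n}$, by \eqref{eq:K}.

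\item Put $k=80h$. Let $S(\sigma)$ be the sum of the sizes of the sets $R$ in the subtree grown from $\sigma$. Let $I(\sigma)$ be the indicator that all these sizes are at most $k$. We prove by downward induction that
\[
\EE\bigl[e^{S(\sigma)/40}I(\sigma)\bigr]\le4 .
\]
For $|\sigma|=r$ the left side is $1$. For $|\sigma|<r$, condition on the shifts at $\sigma$. Each pair in $R_\sigma$ then contributes an independent factor of mean at most $1+4/K$, so
\begin{align*}
\EE\bigl[e^{S(\sigma)/40}I(\sigma)\bigr]
&~\le~\EE\Bigl[e^{|R_\sigma|/40}\,(1+4/K)^{|R_\sigma|^2}\,\mathbf 1_{|R_\sigma|\le k}\Bigr]\\
&~\le~\EE\,e^{|R_\sigma|/20} &&\text{\small(since $4k/K\le1/40$)}\\
&~\le~4 &&\text{\small(by Lemma~\ref{lem:shift}).}
\end{align*}
By the count in part 1, the expected number of nodes of $\mathcal T_v$ is at most $2$. Since $\Pr[|R_\sigma|>k]\le4e^{-k/20}$, we get $\Pr[I(\emptyset)=0]\le8e^{-k/20}$. Using $2^h\ge16n$, we conclude that
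\[
\Pr[S_v>k]~\le~4e^{-k/40}+8e^{-k/20}~\le~12\cdot4^{-h}~\le~\frac1{8n}. \qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Upper Bounds for Arbitrary Weighted Graphs}\label{sec:upper}

\begin{prop}[Rounding a Tower]\label{prop:round}
Take a tower of height $r$ with budgets $b$, and an integer $K$ satisfying \eqref{eq:K}. Let $\PP$ be the partition of $V$ into the nonempty fibers of $c_\emptyset$. Then every cluster of $\PP$ has $d$-diameter at most $\theta=1/(25hK)$, and with probability at least $1/2$,
\begin{equation}\label{eq:Lambda}
\|\ED_\PP\|_p~\le~\Lambda\,\|b\|_p,\qquad\text{where}\quad \Lambda=324000\;h^3K\,\bigl(K\,(6000h)^r\bigr)^{1/p}.
\end{equation}
\end{prop}

\begin{proof}
The diameter bound follows from Lemma~\ref{lem:well}, since $m_\emptyset=d$.

By Lemma~\ref{lem:tree}, with probability at least $3/4$ every vertex has $J_v<r$ and $S_v\le80h$. On this event we apply \eqref{eq:rec} at every node of $\mathcal T_v$. The tree has at most $S_v$ nodes because each $R_\sigma$ is nonempty, and $\sum_\sigma|R_\sigma|^2\le S_v^2$. Hence
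\begin{equation}\label{eq:vertex}
\ED_\PP(v)~=~W_\emptyset~\le~b_v\,\theta^{-(J_v+1)/p}\Bigl(\frac{S_v}\eta+\frac{S_v^2}\Delta\Bigr)
~\le~324000\,h^3K\;b_v\,\theta^{-(J_v+1)/p}.
\end{equation}
For $p=\infty$ this is the result.

For $p<\infty$, we use Lemma~\ref{lem:tree}.1 and the identity $240/(K\theta)=6000h$ to obtain
\[
\EE\bigl[\theta^{-(J_v+1)}\mathbf 1_{J_v<r}\bigr]~\le~25hK\sum_{j=0}^{r-1}(6000h)^j~\le~\tfrac14\,K(6000h)^r .
\]
By Markov's inequality, with probability at least $3/4$,
\[
\sum_v b_v^p\,\theta^{-(J_v+1)}\mathbf 1_{J_v<r}~\le~K(6000h)^r\,\|b\|_p^p .
\]
Both events hold with probability at least $1/2$, and then \eqref{eq:vertex} gives \eqref{eq:Lambda}.
\end{proof}

\begin{prop}\label{prop:main}
On arbitrary weighted graphs, the $\ell_p$ clustering problem has randomized approximation algorithms with
\begin{enumerate}
\item factor $O(n^\varepsilon)$ and time $n^{O(1/\varepsilon)}$, for every fixed $\varepsilon\in(0,1)$;
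\item factor $2^{O(\sqrt{\log n\log\log n})}$ and time $n^{O(\sqrt{\log n})}$;
\item factor $O(\log^4n)$ and time $n^{O(\log n/\log\log n)}$, if $p=\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\omega$ be the least positive weight in the input (or $1$ if there is none). Try $B=0,\omega,2\omega,4\omega,\dots$ until $\mathrm{LP}_r(B)$ is feasible. Either $\OPT=0$ or $\OPT\ge\omega$. So by Lemma~\ref{lem:lp}.1 we stop, after polynomially many trials, with $B\le2\,\OPT$. Lemma~\ref{lem:lp}.2 gives a tower with $\|b\|_p\le16\,\OPT$.

Round this tower by Proposition~\ref{prop:round}, with the least $K$ allowed by \eqref{eq:K}. Solving the linear programs and computing all the maps $c_\sigma$ takes time $n^{O(r)}$.

Two vertices in the same cluster have $d(u,v)\le\theta\le1/2$. So every pair in $T$ is separated, and the repulsive part of $\dis_\PP(v)$ is at most $2\sum_{u\ne v}w^-_{uv}(1-d(u,v))\le2b_v$. Thus, with probability at least $1/2$,
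\[
\|\dis_\PP\|_p~\le~16\,(\Lambda+2)\,\OPT .
\]
For every $p$ we have $\Lambda\le n^{2/r}h^{O(r)}$. Part 1 follows with $r=\lceil3/\varepsilon\rceil$, and part 2 with $r=\lceil\sqrt{\log n/\log h}\,\rceil$. For part 3 take $r=\lceil\log n/\log h\rceil$. Then $n^{1/r}\le h$, so $K=12800h$ and $\Lambda=O(h^4)$.
\end{proof}

\subsection{A Lower Bound for the Maximum External Degree}\label{sec:lower}

We use two published results. The first is the hardness of Label Cover, which follows from the PCP theorem~\cite{ALMSS} and parallel repetition~\cite{Raz}.

\begin{quote}
There is an $\alpha\in(0,1]$ with the following property. For every $\ell\ge1$, a 3-CNF formula of size $N$ can be converted in time $N^{O(\ell)}$ into a bipartite graph $(U,U',E)$, label sets $\Sigma,\Sigma'$ of size at most $7^\ell$, and maps $\pi_e:\Sigma\to\Sigma'$ for $e\in E$. A labeling $\lambda$ of $U$ by $\Sigma$ and of $U'$ by $\Sigma'$ satisfies $e=xx'$ if $\pi_e(\lambda(x))=\lambda(x')$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $2^{-\alpha\ell}$ of the edges.
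\end{quote}

The second is Huang's sensitivity theorem~\cite{Hua}, in the following form.

\begin{quote}
Let $\varphi$ be a $\{0,1\}$-valued function on the subsets of a finite set. Suppose that for every subset $A$ there are at most $D$ elements $i$ with $\varphi(A\triangle\{i\})\ne\varphi(A)$. Then every family of pairwise disjoint sets $A$ with $\varphi(A)\ne\varphi(\emptyset)$ has at most $2D^4$ members.
\end{quote}

In the proof below, the sets $C_x$ are Nisan's certificates~\cite{Nis}. Decoding Label Cover from such sets follows Austrin, Guruswami and H{\aa}stad~\cite{AGH}.

\begin{prop}\label{prop:hard}
Consider the problem of minimizing $\MED$ over the $s$--$t$ cuts of a weighted graph.
\begin{enumerate}
\item It is NP-hard to approximate within any constant factor.
\item There is a $c>0$ such that no randomized algorithm with time $2^{(\log n)^{O(1)}}$ achieves the factor $(\log n)^c$, unless every problem in NP has a randomized quasi-polynomial algorithm.
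\end{enumerate}
\end{prop}

\begin{proof}
Start from a Label Cover instance. For each $x\in U$ take a hypercube with vertices $(x,A)$, $A\subseteq\Sigma$, and edges of weight $1$. For each $x'\in U'$ take a hypercube on the subsets of $\Sigma'$ in the same way. Add the following \emph{heavy} edges, of weight $7^\ell$:
\begin{itemize}
\item from $s$ to the empty set, and from $t$ to the full set, in every cube;
\item from $(x',A)$ to $(x,\pi_e^{-1}(A))$, for every $e=xx'\in E$ and $A\subseteq\Sigma'$.
\end{itemize}

Suppose $\lambda$ satisfies every edge. In the cube of each $x\in U\cup U'$, put $(x,A)$ on the side of $t$ exactly when $\lambda(x)\in A$. No heavy edge is cut, and each cube vertex loses one edge. So $\MED=1$.

Conversely, take a cut with $\MED=D<7^\ell$. It cuts no heavy edge. Let $\varphi_x(A)=1$ if $(x,A)$ is on the side of $t$, and $\varphi_x(A)=0$ otherwise. Call $A$ a \emph{$1$-set} of $x$ in the first case. In every cube the full set is a $1$-set, the empty set is not, and $\varphi_x$ satisfies the hypothesis of Huang's theorem. An inclusion-minimal $1$-set has at most $D$ elements, because deleting any one of them changes $\varphi_x$.

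For $x\in U$, let $C_x$ be the union of a maximal family of pairwise disjoint minimal $1$-sets. By Huang's theorem, $|C_x|\le2D^5$. By maximality, $C_x$ meets every $1$-set of $x$. For $x'\in U'$, let $C_{x'}$ be one minimal $1$-set, so that $|C_{x'}|\le D$.

For $e=xx'$, the heavy edges make $\pi_e^{-1}(C_{x'})$ a $1$-set of $x$. Hence some element of $C_x$ is mapped into $C_{x'}$. Labels drawn independently and uniformly from these sets therefore satisfy each edge with probability at least $1/(2D^6)$. It follows that if the formula is unsatisfiable, then every $s$--$t$ cut has
\[
\MED~\ge~2^{(\alpha\ell-1)/6}.
\]

Part 1 follows by taking $\ell$ to be a large constant. For part 2 take $\ell=\lceil\log_7\log N\rceil$. Each cube then has at most $N^7$ vertices, so both $n$ and the time of the reduction are $N^{O(\log\log N)}$. The gap is $(\log N)^{\Omega(1)}=(\log n)^{\Omega(1)}$.
\end{proof}

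\section{Application to the Best $q$-Cut of a Graph}\label{sec:app}

We recall the relevant notions from \cite[Section 4]{Bha}, and add a balance condition.
\begin{enumerate}
\item A \emph{$q$-cut} is a partition $\PP=\{V_1,\dots,V_q\}$ into $q$ nonempty clusters. We do not require the clusters to be connected. We call $\PP$ \emph{$\gamma$-balanced} if $|V_j|\ge\gamma n$ for all $j$.
\item With $w(v,H)=\sum_{u\in H}w_{uv}$, the \emph{coupling} of a cluster $H$ is
\[
\CP(H)=\frac1{|H|}\Bigl(\,\sum_{v\in H}w(v,V\setminus H)^2+\sum_{v\notin H}w(v,H)^2\Bigr).
\]
\item The \emph{total coupling} is $\Phi(\PP)=\sum_j\CP(V_j)$. A \emph{best $q$-cut} minimizes $\Phi$.
\item Let $\lambda_1\le\dots\le\lambda_n$ be the Laplacian eigenvalues, with $\lambda_{q+1}>0$. The bound of \cite[Proposition 3]{Bha} on the subspace distance between the span of the cluster indicators and the span of the first $q$ eigenvectors is $\lambda_{q+1}^{-1}\sqrt{\Phi(\PP)/q}$. So approximating $\Phi$ within a factor $a$ approximates this bound within $\sqrt a$.
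\end{enumerate}

\subsection{Upper Bounds with Balanced Clusters}

\begin{lemma}\label{lem:cp}
A $\gamma$-balanced $q$-cut satisfies \ $\displaystyle\frac{\|\ED_\PP\|_2^2}{n}\le\Phi(\PP)\le\frac{2\,\|\ED_\PP\|_2^2}{\gamma n}$.
\end{lemma}

\begin{proof}
A vertex $v\in V_i$ contributes $\ED_\PP(v)^2/|V_i|+\sum_{j\ne i}w(v,V_j)^2/|V_j|$ to $\Phi$. Moreover $\sum_{j\ne i}w(v,V_j)^2\le\ED_\PP(v)^2$.
\end{proof}

\begin{prop}\label{prop:qcut}
Let $q\ge2$ and a rational $\gamma\in[1/n,1/q]$ be given as part of the input, and suppose a $\gamma$-balanced $q$-cut exists. Let $\Phi^*$ and $\MED^*$ be the minima of $\Phi$ and $\MED$ over such cuts. For every fixed $\varepsilon>0$, randomized algorithms find a $(\gamma/2)$-balanced $q$-cut $\PP$ with
\begin{enumerate}
\item $\Phi(\PP)\le O(\gamma^{-4}n^\varepsilon)\,\Phi^*$, in polynomial time;
\item $\MED(\PP)\le O(\gamma^{-1}n^\varepsilon)\,\MED^*$, in polynomial time;
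\item $\MED(\PP)\le O(\gamma^{-1}\log^4n)\,\MED^*$, in time $n^{O(\log n/\log\log n)}$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $w^-=0$ and $T=\emptyset$. Add to $\mathrm{LP}_r(B)$ variables $a_v\in[0,1]$ and the constraints
\begin{equation}\label{eq:spread}
\sum_va_v=q\gamma n,\qquad \sum_v\max\bigl(a_v-d(z,v),\,0\bigr)\le\gamma n\quad\text{for all }z\in V.
\end{equation}
These become linear after introducing $n^2$ further variables. A $\gamma$-balanced $q$-cut satisfies them with $a_v=\gamma n/|V_j|$ for $v\in V_j$. As in the proof of Proposition~\ref{prop:main}, we obtain a tower satisfying \eqref{eq:spread} with $\|b\|_p\le16\,\OPT_p$. Here $\OPT_p$ is the least $\ell_p$ norm of the external degrees of a $\gamma$-balanced $q$-cut.

Round the tower with the least integer $K\ge1/\gamma$ that satisfies \eqref{eq:K}. Then $\theta\le\gamma/2$. For a cluster $Z$, apply \eqref{eq:spread} with any $z\in Z$, and use $a_v\le1$, to get
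\[
\sum_{v\in Z}a_v-\theta|Z|~\le~\min(|Z|,\gamma n).
\]
Summing over the clusters gives
\begin{equation}\label{eq:mass}
\sum_Z\min(|Z|,\gamma n)~\ge~\bigl(q-\tfrac12\bigr)\gamma n .
\end{equation}

Let each cluster of size at least $\gamma n/2$ be a group by itself. Collect the other clusters into groups one at a time, closing a group as soon as it has at least $\gamma n/2$ vertices. Each group contributes at most $\gamma n$ to the left side of \eqref{eq:mass}, and the clusters left over contribute less than $\gamma n/2$. So there are at least $q$ groups. Merging the surplus groups and the leftover clusters into the first group gives a $(\gamma/2)$-balanced $q$-cut $\PP$. Merging increases no external degree, so $\|\ED_\PP\|_p\le16\Lambda\,\OPT_p$ with probability at least $1/2$.

The requirement $K\ge1/\gamma$ multiplies the value of $\Lambda$ in Proposition~\ref{prop:main} by $O(\gamma^{-1-1/p})$. With $p=\infty$ this proves parts 2 and 3. With $p=2$, two applications of Lemma~\ref{lem:cp} give
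\[
\Phi(\PP)~\le~\frac4{\gamma n}\,(16\Lambda)^2\,\OPT_2^2~\le~\frac{1024\,\Lambda^2}{\gamma}\,\Phi^* .
\]
Since $\Lambda=O(\gamma^{-3/2}n^{\varepsilon/2})$ for a large enough constant $r$, part 1 follows.
\end{proof}

For fixed $q$, the balance condition can be dropped when the objective is $\MED$. One tries every choice of $q$ terminals and applies Proposition~\ref{prop:main} to the resulting multiway cut problem.

\subsection{A Lower Bound with Arbitrary Clusters}

\begin{prop}\label{prop:qhard}
Let $q$ be part of the input. For every $\varepsilon\in(0,1/3)$, it is NP-hard to approximate the total coupling of a best $q$-cut within $n^{1/3-\varepsilon}$. Moreover, unless $\mathrm{NP}=\mathrm{RP}$, the factor $\gamma^{-4}$ in Proposition~\ref{prop:qcut}.1 cannot be replaced by $\gamma^{-a}$ with $0\le a<1$.
\end{prop}

\begin{proof}
We reduce from deciding whether a graph $\Gamma$ on $\nu$ vertices has an independent set of size $k$, where $1\le k<\nu$. Let $M$ be a multiple of $2\nu$. The weighted graph has three kinds of vertices.
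\begin{itemize}
\item Each vertex $x$ of $\Gamma$ has $M$ \emph{hubs} $(x,1),\dots,(x,M)$.
\item For each edge $xx'$ of $\Gamma$ and all $i,j\le M$, a \emph{link} is joined to $(x,i)$ and $(x',j)$ by edges of weight $1$.
\item Each hub has $M^2$ \emph{leaves}, joined to it by edges of weight $n$.
\end{itemize}
Here $n\le3\nu M^3$ is the total number of vertices. Put $q=kM+1$.

\emph{Suppose $\Gamma$ has an independent set of size $k$.} Let each of its $kM$ hubs form a cluster together with its leaves and its adjacent links. These clusters are disjoint. The edges leaving one of them form a matching of at most $\nu M$ unit edges, so its coupling is at most $2\nu/M$. The remaining vertices form one more cluster, of size at least $M^3$ and coupling at most $(\nu^3M^3+\nu^2M^2)/M^3$. This $q$-cut is $\frac1{3\nu M}$-balanced, and
\[
\Phi~\le~4\nu^3 .
\]

\emph{Suppose $\Gamma$ has no such set.} We show that every $q$-cut has $\Phi\ge M/(144\nu^5)$. We may assume $\Phi<M$. Then no leaf is separated from its hub, since that alone would cost at least $n^2/n\ge M$.

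A cluster with no hub therefore consists of links and has coupling at least $4$. There are fewer than $M/4$ such clusters. There are also fewer than $M/4$ clusters with more than $4\nu$ hubs. So more than $(k-\frac12)M$ clusters contain between $1$ and $4\nu$ hubs. Each of them has at most $4\nu(M^2+1)+\nu^2M^2\le9\nu^2M^2$ vertices. Mark one hub in each.

Put $\mu=M/(2\nu)$. At least $k$ vertices of $\Gamma$ have $\mu$ or more marked hubs, since otherwise at most $(k-1)M+\nu\mu=(k-\frac12)M$ hubs would be marked. Two of these vertices are adjacent in $\Gamma$. Take $\mu$ marked hubs of each.

These $2\mu$ hubs lie in distinct clusters, so each of the $\mu^2$ links between them is separated from at least one of its two hubs. Their external degrees thus sum to at least $\mu^2$. By the Cauchy--Schwarz inequality, the squares sum to at least $\mu^3/2$. Hence
\[
\Phi~\ge~\frac{\mu^3/2}{9\nu^2M^2}~=~\frac{M}{144\,\nu^5}.
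\]

The ratio between the two cases is at least $M/(576\nu^8)$. Take $M=2\nu^{t}$ with $t$ a large constant. Then the ratio exceeds $n^{1/3-\varepsilon}$, which proves the first claim. For the second, take $\gamma=1/(3\nu M)$ and choose $\varepsilon$ with $a+3\varepsilon<1$. For large $t$ the ratio exceeds any given constant multiple of $\gamma^{-a}n^{\varepsilon}$. An algorithm with that factor would therefore decide the independent set problem with one-sided error.
\end{proof}

\subsection{Example}

The role of (T2) can be seen on a layered graph, similar to the integrality gap instance of \cite{KMZ}. Take layers $V_0,\dots,V_D$ of $D$ vertices each, and join consecutive layers completely by edges of weight $1$. Put $d(u,v)=|i-j|/D$ for $u\in V_i$ and $v\in V_j$. This pseudometric has diameter $1$, and $\sum_uw_{uv}d(u,v)\le2$ for every $v$.

Nevertheless, every $2$-cut has $\MED\ge D/2$, which is of order $\sqrt n$. Otherwise each vertex would lie on the same side as a strict majority of each adjacent layer, and this would put all the vertices on one side.

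A tower of height one already rules out this pseudometric when $p=\infty$. Take $z,v\in V_0$ and $z',u\in V_1$. The left side of (T2) equals $2/D$, so $d_{(z,z')}(u,v)\ge1/D=y_{(z,z')}$. Summing over $u\in V_1$ and using (T3) gives $b_v\ge D$.

\end{document}
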